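# Lazy Consensus Certification: Optimal Rollout Complexity under Policy Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time reinforcement learning must identify the most probable answer to a prompt at every visit, while the policy changes between visits. The guarantees for Sequential Consensus Policy Optimization (SCPO) contain an error term that depends on the unknown answer distribution, and they require $\Omega(\Delta^{-2}\log(1/\delta))$ fresh rollouts per visit at gap $\Delta$, however slowly the policy moves. We give a stopping rule that takes a drift bound $V$ as input and errs with probability at most $\delta$ at each visit, for all gaps and all adaptive policies obeying that bound. Its amortized cost is smaller by a factor of order $\min\{1,V/\Delta\}$, up to an iterated logarithm. We prove a corresponding lower bound on every policy path with drift at most $V/2$. For paths generated by KL-regularized updates, we also determine the exact leading constant: to first order, our rule needs no more rollouts than the best valid rule designed with knowledge of the whole path.

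## 1 Introduction

Test-time reinforcement learning (TTRL; Zuo et al., 2025) trains a language model on unlabeled prompts by rewarding rollouts that agree with the majority answer. Each prompt is visited many times. Every visit asks the same question about a slightly different policy: which answer is now the mode?

SCPO (Anonymous, 2027) answers this with a Dirichlet posterior whose prior is an exponential moving average (EMA) of past counts. Its main result, Theorem 4.3 there, bounds the stopping time, the probability of accepting the mode, and the expected number of rollouts. Its Theorem 4.6 transfers the stopping bound to policies that drift by at most $V$ per visit.

These results have two limitations. The error bound includes a term $\rho_{\mathrm{wrong}}$ that depends on the prior and the unknown distribution, so it does not give a prescribed error level. Also, memory does not change the order of the certified budget, which remains at least $\log(1/\delta)/(2\Delta^2)$ per visit.

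A gap $\Delta$ takes about $\Delta/V$ visits to close, so one certificate should serve that many visits. Proving that such reuse is valid and optimal raises two difficulties. First, the policy is trained on the rollouts being reused, so the current mode depends on the old data. Second, one rollout serves several visits, so a rule that knows the future might profit from sampling early.

We handle the first difficulty with supermartingales centered at the true, history-dependent laws. For the second, we show that along KL-regularized updates a later rollout is always at least as useful as an earlier one. It is then optimal to sample only when the stored evidence fails to certify an answer. We call the resulting rule *Lazy Consensus Certification* (LCC).

We make three contributions:

- We prove all three kinds of guarantee in SCPO's main theorem for LCC, with no $\rho_{\mathrm{wrong}}$ term and with a cost that decreases linearly in the drift (Theorem 4.1).
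- We prove a lower bound on each individual path with drift at most $V/2$, and show that pathwise optimality is impossible without some restriction (Theorem 4.4 and Proposition 4.5).
- We find the exact first-order rollout complexity under KL-regularized updates, uniformly in the drift and the number of visits (Theorem 4.7). For a stationary policy, memory helps at first order if and only if $V<\Delta/2$.

## 2 Related Work

**Adaptive rollout allocation.** Adaptive-Consistency (Aggarwal et al., 2023) and OptPO (Wang et al., 2025) stop using only the current samples. Huang et al. (2026) derive optimal Bayesian stopping given a prior on the shape of the answer distribution. SCPO is the closest work, and we adopt its model of repeated visits under bounded drift.

**Sequential mode estimation.** For a fixed distribution, Shah et al. (2020) prove an instance-wise lower bound, which PPR-1v1 (Anand Jain et al., 2022) attains as $\delta\to0$. Cordero-Encinar and Duncan (2025) and Ota et al. (2026) give anytime-valid certificates for self-consistency, the latter on unknown answer sets. Any valid rule that treats visits separately pays the bound of Shah et al. at every visit. LCC attains that constant on the first visit and goes below it by reusing evidence.

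**Inference under drift.** Krishnamurthy and Gopalan (2021) study two-armed bandit regret with a known drift bound. They suspend an arm for a time proportional to the detected gap divided by the drift, and their minimax lower bound uses tent-shaped alternatives. The scaling $V/\Delta^3$ is implicit in their algorithm. Other work treats minimax estimation of a drifting distribution (Mazzetto and Upfal, 2023), the minimax regret cost of inference on current effects (Sahu and Wells, 2026), best-arm identification with shifting means but fixed gaps (Zierahn et al., 2026), and fixed-budget identification at one target time (Baby et al., 2027). We know of no earlier characterization of the pathwise cost of certifying the mode at every visit.

## 3 Lazy Consensus Certification (LCC)

LCC combines two tests. The window test gives the finite-sample rate, and the path test gives the exact constant.

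**Problem Setup.** Fix an answer set $[m]$ with $m\ge2$, a drift bound $V\in(0,1]$, and $\delta\in(0,1/4]$. Put
$$L=\log\frac1\delta,\qquad L_0=\log\frac1{2.4\delta}\ge \frac L3 .$$
Conditionally on the past, each rollout of visit $r$ has answer law $p^{(r)}$. This law is measurable with respect to the pre-visit history $\mathcal H_r$. A path of laws is *admissible* if $\|p^{(r+1)}-p^{(r)}\|_\infty\le V$ for all $r$. We assume that the realized path is admissible almost surely, which is no restriction when $V=1$.

Write $P_r$ for the largest entry of $p^{(r)}$ and $\Delta_r$ for its lead over the second largest. When $\Delta_r>0$, write $a_r$ for the mode.

**Window Test.** For each scale $j\ge1$, let
$$d_j=2^{-j},\qquad k_j=\Big\lfloor \frac{d_j}{2V}\Big\rfloor,\qquad B_j=\Big\lceil \frac{k_j+1}2\Big\rceil,\qquad \beta_j=\log\frac{4m^2j^2(j+1)}{\delta}.$$
For $s\in\{1,1+B_j,1+2B_j,\dots\}$, the *window* $(j,s)$ consists of visits $s,\dots,s+k_j$. Every visit lies in one or two windows of each scale. If a window holds $N$ rollouts so far, with answer counts $n_x$, set
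$$G_{ab}(\lambda)=n_a\log(1+\lambda)+n_b\log(1-\lambda)-\lambda d_jN .$$
Answer $a$ passes if some window containing the current visit has $N\ge2^j$ and
$$\min_{b\ne a}G_{ab}(\lambda)\ge\beta_j\quad\text{for some }\lambda\in\{2^{-3},\dots,2^{-j-2}\}.$$
The first two terms of $G_{ab}$ are the pairwise bet used by Ota et al. (2026), and the third pays for drift. The union over geometric scales is standard (Howard et al., 2021).

**Path Test.** Let $W=\lceil1/V\rceil\le2/V$. *Frame* $f\ge0$ consists of visits $fW+1,\dots,(f+2)W$. Visit $r$ uses frame $f(r)=\max\{0,\lceil r/W\rceil-2\}$, which contains every visit in $(r-W,r]$. Let $X_1,\dots,X_N$ be the answers observed so far in this frame, at visits $s_1\le\dots\le s_N$.

For $J\ge1$, cut the frame into at most $J$ consecutive *cells* of $\lceil2W/J\rceil$ visits, the last possibly shorter. Define
$$Q_J=\prod_{i=1}^N\frac{1+\#\{\text{earlier answers in the cell of }s_i\text{ equal to }X_i\}}{m+\#\{\text{earlier answers in the cell of }s_i\}},\qquad Q=\sum_{J\ge1}\frac{Q_J}{J(J+1)} .$$
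Let $\mathrm{Alt}_r(a)$ be the set of admissible paths $(q^{(s)})_{s\le r}$ with $q^{(r)}_b\ge q^{(r)}_a$ for some $b\ne a$. Answer $a$ passes if
$$\Lambda(a):=\log Q-\sup_{q\in\mathrm{Alt}_r(a)}\sum_{i=1}^N\log q^{(s_i)}_{X_i}\ \ge\ \log\frac2\delta .$$
This is an instance of universal inference (Wasserman et al., 2020), with Dirichlet mixtures as in PPR-1v1. All $Q_J$ with $J\ge2W$ coincide, and the supremum reduces to $m-1$ concave maximizations over polytopes.

**Adaptive Stopping Rule.** At each visit, LCC draws $N_{\min}\ge0$ mandatory rollouts and then checks both tests. If an answer passes either test, LCC accepts it and ends the visit. Otherwise the check *fails*, and LCC draws one *optional* rollout and checks again. It abstains if the check at a cap $N_{\max}\le\infty$ fails. We write $\tau_r$ for the number of rollouts drawn at visit $r$.

## 4 Theoretical Analysis

Section 4.1 gives the finite-sample guarantees, Section 4.2 bounds the cost of every valid rule from below, and Section 4.3 identifies the exact constant. Throughout, $C$ is a universal constant and $C_{m,\Delta}$ depends only on $m$ and $\Delta$. Both may change from line to line.

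### 4.1 Mode-correct acceptance and finite-sample rollout complexity

Let $\omega_1=1$ and $\omega_r=\min\{1,V/\Delta_r\}$ for $r\ge2$. Define
$$h_r=\omega_r\frac{P_r}{\Delta_r^2},\qquad \ell_r=\log\frac m\delta+\log\log\frac e{\Delta_r}.$$
Let $M_r$ be the number of rollouts drawn at visits $s$ with $1\le r-s\le\Delta_r/(32V)$.

**Theorem 4.1 (Certification with memory).** *For every adaptive policy with an admissible path, LCC satisfies the following. Parts (ii) and (iii) assume that the gaps are almost surely positive.*

*(i) Mode-Correct Acceptance: For every $r$, the probability of accepting at visit $r$ an answer that is not the unique mode of $p^{(r)}$ is at most $\delta$.*

*(ii) Stopping Guarantee: For every $r$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\tau_r\le\max\Big\{N_{\min},\ C\frac{P_r}{\Delta_r^2}\Big(\ell_r+\log\frac1\eta\Big)-M_r\Big\}.$$

*(iii) Expected Rollouts: For every $R$,*
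$$\mathbb E\sum_{r\le R}\tau_r\le RN_{\min}+C\,\mathbb E\sum_{r\le R}h_r\ell_r .$$

*Remark 4.2.* Part (i) needs neither a gap nor a minimum budget. In comparison, SCPO's closed-form bound on $\rho_{\mathrm{wrong}}$ has the factor $e^{-N_{\min}\Delta^2/2}$, which tends to one as the gap shrinks.

In part (ii), recent rollouts replace fresh ones one for one. SCPO's EMA mass is below $N_{\min}$, so its drift certificate (Equation 15 there) at a check $t\ge N_{\min}$ forces $2t\Delta\ge\sqrt{2tL}$. Thus $t\ge L/(2\Delta^2)$ for every $V$. Part (iii) gives an amortized optional cost of $O(VP_r\ell_r/\Delta_r^3)$ instead. The proofs are in Appendices A and B.

### 4.2 A lower bound on each path

**Definition 4.3.** A *rule* is a possibly randomized procedure that samples sequentially at each visit and then accepts an answer or abstains. It is *$\delta$-correct* if, on every deterministic admissible path and at every visit, it accepts a non-mode with probability at most $\delta$. For a deterministic admissible path $p$ with positive gaps, $\mathrm{OPT}_R(p)$ is the infimum of $\mathbb E_p\sum_{r\le R}\tau_r$ over $\delta$-correct rules that, on $p$, almost surely accept at each of the first $R$ visits.

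The rule in this infimum may be tailored to the entire path $p$, including its future.

**Theorem 4.4 (Pathwise lower bound).** *If $p$ is deterministic, has positive gaps, and satisfies $\|p^{(r+1)}-p^{(r)}\|_\infty\le V/2$ for all $r$, then*
$$\mathrm{OPT}_R(p)\ge\frac{L_0}6\sum_{r\le R}h_r .$$

**Proposition 4.5 (Some restriction is necessary).** *Let $m=2$, $x\in(0,1/8]$ and $V=1/2-x$. There are two admissible paths with the following property. Every $\delta$-correct rule that almost surely accepts at visits $1$ and $2$ on both paths has expected cost at least $\mathrm{OPT}_2/(60x)$ on one of them.*

*Remark 4.6.* On every path covered by Theorem 4.4, LCC with $N_{\min}=0$ and $N_{\max}=\infty$ is optimal up to a constant factor whenever $\ell_r=O(L)$. The mode may change any number of times. Proposition 4.5 shows that no rule has this property on all admissible paths. Both results are proved in Appendix C.

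### 4.3 Exact complexity under KL-regularized updates

Call a path *tilted* if $p^{(1)}$ has full support and
$$p^{(r+1)}_x\propto p^{(r)}_x\exp\big(Vg^{(r)}_x\big)\qquad\text{for some }g^{(r)}\in[0,1]^m .$$
This update maximizes $\langle p,g^{(r)}\rangle-V^{-1}\mathrm{KL}(p\|p^{(r)})$. The rewards are arbitrary, so the class includes stationary policies, pseudo-label rewards and all smaller step sizes. Tilted paths have drift at most $V/4$, by (D.1) below.

For $s\le r$, $b\ne a_r$ and $z\in(0,1/2]$, define
$$K_{r,s}(b,z)=\min\Big\{\mathrm{KL}(p^{(s)}\|q):\ q_{a_r}\le z+(r-s)V,\ \ q_b\ge z-(r-s)V\Big\},$$
where $q$ ranges over probability vectors. This measures the evidence that a rollout from visit $s$ gives against $b$ catching $a_r$ at level $z$ by visit $r$. Set
$$F_r(w)=\inf_{b,z}\sum_{s\le r}w_sK_{r,s}(b,z),\qquad T_R=\inf\Big\{\sum_{s\le R}w_s:\ w\ge0,\ F_r(w)\ge1\text{ for all }r\le R\Big\}.$$

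**Theorem 4.7 (Exact first-order complexity).**

*(i) Lower Bound: Every deterministic tilted path with positive gaps has $\mathrm{OPT}_R\ge L_0T_R$.*

*(ii) Upper Bound: Suppose that, almost surely, the path is tilted and $\Delta_r\ge\Delta>0$ for all $r\le R$. The rewards may depend on the history. Then LCC with $N_{\min}=0$ and $N_{\max}=\infty$ satisfies*
$$\mathbb E\sum_{r\le R}\tau_r\le\big(L+C_{m,\Delta}L^{3/4}\big)\,\mathbb E\,T_R .$$

*Consequently, on deterministic tilted paths with gaps at least $\Delta$, the expected cost of LCC is at most $(1+C_{m,\Delta}L^{-1/4})\,\mathrm{OPT}_R$, uniformly in $V$, $R$ and the path.*

For a stationary path, $K_{r,s}$ depends on the two visits only through the age $k=r-s$, and we write it as $K_k$. If $p_1>p_2$ are the two largest probabilities, the single-visit constant of Shah et al. (2020) and Anand Jain et al. (2022) is
$$I=\inf_{b,z}K_0(b,z)=p_1\log\frac{2p_1}{p_1+p_2}+p_2\log\frac{2p_2}{p_1+p_2}.$$

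**Corollary 4.8 (The value of memory).** *For a stationary path with full support and gap $\Delta>0$, let $\Gamma=\inf_{b,z}\sum_{k\ge0}K_k(b,z)$. Then $T_1=1/I$ and*
$$\frac R\Gamma\le T_R\le\frac{R+W}\Gamma,\qquad \Gamma\ge I+\frac12\sum_{k\ge1}(\Delta-2kV)_+^2 .$$
*Moreover, $\Gamma>I$ if and only if $V<\Delta/2$. For $m=2$, with $\mathrm{kl}$ the binary relative entropy,*
$$\Gamma=\sum_{0\le k<\Delta/(2V)}\mathrm{kl}\big(p_1,\tfrac12+kV\big).$$

*Remark 4.9.* To first order, the optimal long-run cost per visit is $L/\Gamma$, against $L/I$ for the best rule without memory. For two answers, as $\Delta\to0$ and $V/\Delta\to0$, a Riemann sum shows that these costs are asymptotic to $12VL/\Delta^3$ and $2L/\Delta^2$.

The corollary also shows that a drift bound must be supplied. A rule that is valid without one is $\delta$-correct for $V=1$, where $\Gamma=I$. The proofs are in Appendix D.

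## 5 Limitations and Conclusion

LCC certifies the current mode at a prescribed error level while reusing rollouts from earlier policies. Under KL-regularized updates, its cost matches, to first order, that of a rule tailored to the whole policy path.

LCC replaces SCPO's stopping rule, and its validity requires a correct upper bound $V$. Practical optimizers need not enforce such a bound or produce exactly tilted paths. Our lower bounds do not capture the $\log m$ and iterated-logarithm terms in $\ell_r$, and the constant $C_{m,\Delta}$ is large. As in SCPO, the error guarantee is per visit and concerns the mode, which need not be the correct answer. We report no experiments.

---

Appendix A proves validity, Appendix B the finite-sample cost bounds, Appendix C the lower bounds, and Appendix D the exact constant.

## A Mode-Correct Acceptance

**Probability model.** We index time by steps, each of which either draws a rollout or closes a visit. The start of each visit is a stopping time, and the law of each rollout is predictable. The processes below stay constant on steps that draw no relevant rollout. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $c$ with probability at most $1/c$.

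*Proof of Theorem 4.1(i).* Fix $r$.

**Window test.** Fix a window $(j,s)$ containing $r$, a grid value $\lambda$, and $a\ne b$. For the rollouts of this window, let $Z_i=\mathbf 1\{X_i=a\}-\mathbf 1\{X_i=b\}$, with conditional mean $\mu_i$. Since $1+\lambda\mu_i\le e^{\lambda\mu_i}$, the product $\prod_i(1+\lambda Z_i)e^{-\lambda\mu_i}$ is a nonnegative supermartingale.

On the event $p^{(r)}_b\ge p^{(r)}_a$, admissibility gives $\mu_i\le2Vk_j\le d_j$ for all these rollouts through visit $r$. The product is then at least $e^{G_{ab}(\lambda)}$. This comparison is pathwise and does not condition on the event.

A wrong acceptance by the window test therefore forces one of these supermartingales to reach $e^{\beta_j}$. Each scale has at most two windows, $j$ grid values and $m^2$ pairs, so the probability is at most
$$\sum_{j\ge1}2jm^2e^{-\beta_j}=\delta/2 .$$

**Path test.** Each $Q_J$ is a product of predictive probabilities. Hence $Q/\prod_ip^{(s_i)}_{X_i}$ is a nonnegative supermartingale started at $1$. If $a$ is not the unique mode at visit $r$, the realized path lies in $\mathrm{Alt}_r(a)$, so this ratio is at least $e^{\Lambda(a)}$. The ratio does not depend on $a$, and it reaches $2/\delta$ with probability at most $\delta/2$. ∎

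## B Stopping and Expected Rollouts

Order statistics are $1$-Lipschitz in the maximum norm. Therefore
$$|P_r-P_s|\le V|r-s|,\qquad|\Delta_r-\Delta_s|\le2V|r-s| .\tag{B.1}$$

**Lemma B.1 (Cost of one window).** *Fix a window $(j,s)$ and write $d=d_j$. On the event $\Delta_s\ge3d$, there is a random variable $\xi\ge0$ with $\mathbb P(\xi>y\mid\mathcal H_s)\le me^{-y}$ such that, at every failed check during the window, the number $N$ of rollouts it holds satisfies*
$$N<18P_s(\beta_j+\xi)/d^2 .$$
*The conditional expected number of optional rollouts drawn during the window is at most $CP_s\beta_j/d^2$.*

*Proof.* Let $a=a_s$ and $b\ne a$. During the window, every coordinate stays within $d/2$ of its value at visit $s$. The variable $Z$ of Appendix A thus has conditional moments $\mathbb EZ\ge2d$ and $\mathbb EZ^2\le2P_s-\Delta_s+d\le2P_s$.

Take the power of two $\lambda\in(d/(8P_s),d/(4P_s)]$. Since $3d\le P_s\le1$, we have $2^{-j-3}<\lambda\le1/12$, so $\lambda$ is in the grid. From $(1+\lambda Z)^{-1}\le1-\lambda Z+\frac{12}{11}\lambda^2Z^2$ we get, conditionally on the past,
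$$\mathbb E\frac{e^{\lambda d}}{1+\lambda Z}\le\exp\Big(-\lambda d+\frac{24}{11}\lambda^2P_s\Big)\le e^{-5\lambda d/11}\le e^{-d^2/(18P_s)} .$$
So $\exp\{Nd^2/(18P_s)-G_{ab}(\lambda)\}$ is a supermartingale. Let $\xi$ be the supremum of its logarithm over the window and over $b\ne a$. Ville's inequality gives the tail bound.

At a failed check, either $G_{ab}(\lambda)<\beta_j$ for some $b$, or $N<1/d$. Both imply the stated bound on $N$, the latter because $P_s\ge3d$ and $\beta_j\ge1$.

The $i$-th optional rollout of the window follows a failed check with $N\ge i-1$. Since $\mathbb E[\xi\mid\mathcal H_s]\le1+\log m\le\beta_j$, the expectation bound follows. ∎

*Proof of Theorem 4.1(ii).* Call $(j,s)$ *matched* if $3d_j\le\Delta_s<9d_j$. For visit $r$, choose $j$ with $4d_j\le\Delta_r<8d_j$. By (B.1), every window of this scale containing $r$ is matched and has $P_s\le9P_r/8$. In particular, Lemma B.1 shows that every visit ends almost surely.

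The earliest of these windows has $s=1$ or
$$r-s\ge k_j+1-B_j=\Big\lfloor\frac{k_j+1}2\Big\rfloor\ge\Big\lfloor\frac{\Delta_r}{32V}\Big\rfloor .$$
It therefore contains all $M_r$ recent rollouts.

The chosen scale is random, so we take a union bound over all scales. With probability at least $1-\eta$, every matched window containing $r$ has $\xi\le\log(2mj(j+1)/\eta)$. If $\tau_r>N_{\min}$, the check after $\tau_r-1$ rollouts failed, and so
$$M_r+\tau_r-1<18P_s(\beta_j+\xi)/d_j^2 .$$
The claim follows from $d_j>\Delta_r/8$, $j\le3\log(e/\Delta_r)$ and $P_r/\Delta_r^2\ge1$. ∎

*Proof of Theorem 4.1(iii).* Every visit lies in a matched window, and whether $(j,s)$ is matched is determined by $\mathcal H_s$. By Lemma B.1, the expected number of optional rollouts through visit $R$ is at most
$$C\,\mathbb E\sum_{(j,s)\text{ matched},\ s\le R}P_s\beta_j/d_j^2 .$$

Charge a matched window to the visits $U=\{u\ge1:s-B_j<u\le s\}$. Since $B_j-1\le k_j$, (B.1) gives $2d_j\le\Delta_u<10d_j$ and $P_u\ge5P_s/6$ on $U$. In particular, $\beta_j\le C\ell_u$.

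If $s=1$, then $\sum_{u\in U}\omega_u=1$. Otherwise $|U|=B_j\ge\max\{1,d_j/(4V)\}$, so
$$\sum_{u\in U}\omega_u\ge B_j\min\{1,V/(10d_j)\}\ge1/40 .$$
In both cases, $P_s\beta_j/d_j^2\le C\sum_{u\in U}h_u\ell_u$. Each visit is charged by at most three scales and at most one window per scale. Summing proves the claim. ∎

**Corollary B.2 (Cost of one frame).** *Suppose $N_{\min}=0$ and $\Delta_r\ge\Delta$ almost surely for $r\le R$. The expected number of rollouts drawn in any frame through visit $R$ is at most $C_{m,\Delta}L$.*

*Proof.* Choose $j$ with $3d_j\le\Delta<6d_j$. These visits are covered by at most $2W/B_j+2\le16/d_j+2$ windows of scale $j$ that start no later than $R$. Lemma B.1 applies to each. ∎

## C Lower Bounds

The first lemma is the change-of-measure argument of Kaufmann et al. (2016), with visits in place of arms. We use their inequality $\mathrm{kl}(1-\delta,\delta)\ge\log(1/(2.4\delta))$. Let $e_b$ denote the point mass at $b$.

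**Lemma C.1.** *Consider a rule as in the definition of $\mathrm{OPT}_R(p)$, with $n_s=\mathbb E_p\tau_s<\infty$ for $s\le R$. For every $r\le R$ and every $q\in\mathrm{Alt}_r(a_r)$ with finite divergences,*
$$\sum_{s\le r}n_s\mathrm{KL}(p^{(s)}\|q^{(s)})\ge L_0 .$$

*Proof.* Take $b\ne a_r$ with $q_b^{(r)}\ge q_{a_r}^{(r)}$. Set $q'^{(s)}=(1-\epsilon)q^{(s)}+\epsilon e_b$, held constant after visit $r$. This path is admissible, and $a_r$ is not a mode of $q'^{(r)}$. The event $A$ that the rule accepts $a_r$ at visit $r$ thus has $\mathbb P_p(A)\ge1-\delta$ and $\mathbb P_{q'}(A)\le\delta$.

Let $Y$ be the log-likelihood ratio of $p$ to $q'$ through visit $r$. Its increments are bounded under $p$, so optional stopping gives $\mathbb E_pY=\sum_sn_s\mathrm{KL}(p^{(s)}\|q'^{(s)})$. For $E\in\{A,A^c\}$, we have $\mathbb P_{q'}(E)\ge\mathbb E_p[e^{-Y}\mathbf 1_E]$. Jensen's inequality then gives
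$$\mathbb E_pY\ge\mathrm{kl}\big(\mathbb P_p(A),\mathbb P_{q'}(A)\big)\ge L_0 .$$
Let $\epsilon\downarrow0$. ∎

*Proof of Theorem 4.4.* We may assume that all $n_s$ are finite.

**Build one alternative per visit.** Fix $r$, let $a,b$ be its top two answers, and abbreviate $P=P_r$, $\Delta=\Delta_r$. Set
$$x_s=\tfrac12\big(\Delta-V(r-s)\big)_+,\qquad q^{(s)}=p^{(s)}+x_s(e_b-e_a).$$
When $x_s>0$, we have $V(r-s)/2=\Delta/2-x_s$. The drift assumption then gives
$$q^{(s)}_a\ge P-\Delta/2\ge P/2,\qquad q_b^{(s)}\ge\max\{x_s,\ P-3\Delta/2\}.$$
Each $q^{(s)}$ is therefore a probability vector. Both $p^{(s)}$ and $x_s$ move by at most $V/2$ per visit, and $q_a^{(r)}=q_b^{(r)}$. So $q\in\mathrm{Alt}_r(a)$.

For $x_s>0$ we have $x_s/q_a^{(s)}\le\Delta/P$. Separating the cases $\Delta\le P/2$ and $\Delta>P/2$ gives $x_s/q^{(s)}_b\le2\Delta/P$. Bounding relative entropy by the $\chi^2$ divergence yields $\mathrm{KL}(p^{(s)}\|q^{(s)})\le3x_s\Delta/P$. By Lemma C.1,
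$$\sum_{s\le r}n_s\Big(1-\frac{V(r-s)}{\Delta_r}\Big)_+\ge\frac{2L_0P_r}{3\Delta_r^2}.\tag{C.1}$$

**Bound the reuse of one rollout.** Fix $s$, and let $r=s+k$ with $k\ge1$ and $\Delta_r>Vk$. The drift assumption gives $|\Delta_r-\Delta_s|\le Vk$. Hence
$$1-\frac{Vk}{\Delta_r}\le\frac{\Delta_s}{\Delta_s+Vk},\qquad\Delta_r\ge\max\{Vk,\Delta_s-Vk\}\ge\frac{\Delta_s+Vk}3 .$$
It follows that
$$\sum_{r=s}^R\omega_r\Big(1-\frac{V(r-s)}{\Delta_r}\Big)_+\le1+\sum_{k\ge1}\frac{3V\Delta_s}{(\Delta_s+Vk)^2}\le4 .$$
Multiplying (C.1) by $\omega_r$ and summing over $r$ gives $4\sum_sn_s\ge\frac23L_0\sum_rh_r$. ∎

*Proof of Proposition 4.5.* Describe a path by the probabilities of answer $a$ at the two visits. Take the paths $(1,1)$ and $(1,\frac12+x)$.

On the first path, draw $\lceil L/\log2\rceil$ rollouts at each visit, accept $a$ if they all equal $a$, and otherwise abstain. This rule is $\delta$-correct, so $\mathrm{OPT}_2\le5L$.

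On the second path, draw $\lceil L/x\rceil$ rollouts at visit $1$, accept $a$ at both visits if they all equal $a$, and otherwise abstain. If $a$ is a non-mode at either visit, then $p_a^{(1)}<\frac12+V=1-x$. This rule is therefore $\delta$-correct, and $\mathrm{OPT}_2\le2L/x$.

Any one rule has the same $n_1$ on both paths. Lemma C.1 on the second path, with alternative $(1-x,\frac12)$, gives $2xn_1+4x^2n_2\ge L/3$. So either $n_1\ge L/(12x)$ on the first path or $n_2\ge L/(24x^2)$ on the second. ∎

## D The Exact Constant

### D.1 Later rollouts are at least as useful

The next lemma serves both bounds. Its first part turns the pointwise minimizers into a legitimate alternative, and its second part justifies postponing rollouts.

**Lemma D.1 (Projection path).** *Fix a tilted path, a visit $r$ with $a=a_r$, an answer $b\ne a$, and $z\in(0,1/2]$. The minimizers defining $K_{r,s}(b,z)$, for $s\le r$, form a path in $\mathrm{Alt}_r(a)$. Moreover, $K_{r,s}(b,z)$ is finite and nondecreasing in $s$.*

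*Proof.* **Interpolate.** For $t\in[s,s+1]$, let $p_x(t)\propto p_x^{(s)}\exp((t-s)Vg^{(s)}_x)$. For any $S\subseteq[m]$ and $x\in S$, the conditional probability $u_x=p_x/\sum_{y\in S}p_y$ satisfies
$$|\dot u_x|=Vu_x\Big|\sum_{y\in S}u_y(g_x-g_y)\Big|\le Vu_x(1-u_x).\tag{D.1}$$

**Identify the minimizer.** For $t\in[1,r]$, put $z_\pm=z\pm(r-t)V$ and
$$q_a=\min\{z_+,\nu p_a\},\qquad q_b=\max\{z_-,\nu p_b\},\qquad q_x=\nu p_x\quad(x\ne a,b).$$
The sum of these entries is continuous in $\nu\ge0$, is at most $1/2$ at $\nu=0$, and tends to infinity. Take the largest $\nu$ for which it equals $1$. Then $q$ is strictly positive. The set $S=\{x:q_x=\nu p_x\}$ is nonempty, since otherwise $\nu$ could be increased.

Let $\kappa_a=p_a/q_a-1/\nu$ and $\kappa_b=1/\nu-p_b/q_b$. Both are nonnegative, and each vanishes if its coordinate is in $S$. Every probability vector $q'$ with $q'_a\le z_+$ and $q'_b\ge z_-$ satisfies
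$$\sum_x\frac{p_x}{q_x}(q'_x-q_x)=\kappa_a(q_a'-q_a)-\kappa_b(q'_b-q_b)\le0 .$$
By strict convexity, $q$ is the unique minimizer of $\mathrm{KL}(p(t)\|\cdot)$ under these constraints.

The same argument applies to every normalizing value of $\nu$. Since $\nu\le1/p_b(t)$ is bounded, taking convergent subsequences shows that $q(t)$ is continuous.

**Bound its speed.** At each time, $q(t)$ lies on one of at most four curves, indexed by $S$. On each curve, the coordinates outside $S$ equal their bounds $z_\pm(t)$, and those in $S$ share the remaining mass $c(t)$ in proportion to $p(t)$.

These curves are real-analytic on each closed interval $[s,s+1]$, so any two are identical there or meet finitely often. By continuity, near all but finitely many times $t$, the minimizer follows the curve indexed by $S(t)$. We differentiate at such times.

If $a\notin S$, then $\dot q_a=-V$. If $b\notin S$, then $\dot q_b=V$. Hence $|\dot c|\le V$. For $x\in S$, we have $q_x=cu_x$ with $0<c\le1$, and (D.1) gives
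$$|\dot q_x|\le Vu_x+Vu_x(1-u_x)\le V .$$
The minimizers at integer times therefore form an admissible path, and $q_a(r)\le z\le q_b(r)$.

**Differentiate the divergence.** Using $\sum_x\dot p_x=\sum_x\dot q_x=0$, we obtain
$$\frac d{dt}\mathrm{KL}(p\|q)=\big[V\kappa_a+\dot p_a\log(1+\nu\kappa_a)\big]+\Big[V\kappa_b-\dot p_b\log\Big(1+\frac{q_b}{p_b}\kappa_b\Big)\Big].$$
By (D.1), $|\dot p_a|\le V(1-p_a)$ and $|\dot p_b|\le Vp_b$. Also $\nu(1-p_a)\le\sum_{x\ne a}q_x\le1$. Since $0\le\log(1+y)\le y$ for $y\ge0$, both brackets are nonnegative. ∎

*Proof of Theorem 4.7(i).* For any rule with finite expected cost, Lemmas C.1 and D.1 give $F_r(n)\ge L_0$ for all $r\le R$. So $n/L_0$ is feasible for $T_R$. ∎

### D.2 What a failed check implies

From here through Appendix D.3, assume the hypotheses of Theorem 4.7(ii). We need three elementary facts:
$$K_{r,s}(b,z)=0\ \text{ if }r-s\ge W,\qquad K_{r,s}(b,1/m)\le\log m,\tag{D.2}$$
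$$K_{r,s}(b,z)\ge\tfrac12\big(p^{(s)}_{a_r}-p^{(s)}_b-2(r-s)V\big)_+^2 .\tag{D.3}$$
The first holds because the constraints are vacuous, and the second because the uniform law is feasible. The third is Pinsker's inequality.

**Lemma D.2.** *There are random variables $\zeta_f\ge0$ with $\mathbb E\zeta_f\le C_{m,\Delta}L^{3/4}$ such that, for every $r\le R$ with $\tau_r\ge1$,*
$$F_r(\tau)<L+\zeta_{f(r)} .$$

*Proof.* Fix a frame $f$, and let $\bar N$ be its number of rollouts through visit $R$. Put $J=\lceil L^{1/4}\rceil$ and
$$D=\sum_{x\in[m]}\max_{t\le\bar N}\Big|\sum_{i\le t}\big(\mathbf 1\{X_i=x\}-p_x^{(s_i)}\big)\Big|,$$
$$\zeta_f=\frac{6m\bar N}J+9JD+Jm\log(\bar N+1)+\log\big(2J(J+1)(J+m)\big).$$
Corollary B.2 gives $\mathbb E\bar N\le C_{m,\Delta}L$, and Doob's $L^2$ inequality gives $\mathbb ED\le m\sqrt{\mathbb E\bar N}$. Together with $\log(1+y)\le\sqrt y$, these prove the bound on $\mathbb E\zeta_f$.

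Now let $f(r)=f$ and $\tau_r\ge1$. Consider the failed check just before the last rollout of visit $r$, when the frame holds $N\le\bar N$ rollouts.

**Bound the mixture.** A cell with $n$ answers and counts $n_x$ contributes to $Q_J$ the factor
$$\binom{n+m-1}{m-1}^{-1}\binom n{n_1,\dots,n_m}^{-1}\ge(n+1)^{-m}\prod_xu_x^{n_x}$$
for every probability vector $u$. Within a cell, the laws differ from the law $p^{(c)}$ of its first visit by at most $2WV/J\le4/J$. Choose $u_x=(p_x^{(c)}+5/J)/(1+5m/J)$. Then $u_x\ge(p_x^{(s)}+1/J)e^{-5m/J}$ for each visit $s$ in the cell, so
$$\log Q\ge\sum_{i\le N}\log\Big(p^{(s_i)}_{X_i}+\frac1J\Big)-\frac{5mN}J-Jm\log(N+1)-\log\big(J(J+1)\big).\tag{D.4}$$

**Control all alternatives at once.** Fix $q\in\mathrm{Alt}_r(a_r)$, with $q_b^{(r)}\ge q_{a_r}^{(r)}$, and let
$$\phi_s(x)=\log\frac{p_x^{(s)}+1/J}{q_x^{(s)}+1/J}.$$
We have $|\phi_s(x)|\le J$ and $|\phi_{s+1}(x)-\phi_s(x)|\le2VJ$. The total variation of $s\mapsto\phi_s(x)$ over the frame is thus at most $8J$. Summation by parts, for each $x$ separately, gives
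$$\sum_{i\le N}\phi_{s_i}(X_i)\ge\sum_{i\le N}\langle p^{(s_i)},\phi_{s_i}\rangle-9JD .\tag{D.5}$$

The smoothed path $\tilde q_x^{(s)}=(q_x^{(s)}+1/J)/(1+m/J)$ is admissible and has entries at least $1/(J+m)$. With $z=\tilde q^{(r)}_{a_r}\in(0,1/2]$, each $\tilde q^{(s)}$ is feasible for $K_{r,s}(b,z)$. Therefore $K_{r,r}(b,z)\le\log(J+m)$, and
$$\langle p^{(s)},\phi_s\rangle\ge\mathrm{KL}(p^{(s)}\|\tilde q^{(s)})-\frac mJ\ge K_{r,s}(b,z)-\frac mJ .$$
Visits before the frame contribute nothing to $F_r$, by (D.2), and only the last rollout of visit $r$ is missing. Hence
$$\sum_{i\le N}\langle p^{(s_i)},\phi_{s_i}\rangle\ge F_r(\tau)-\log(J+m)-\frac{mN}J .\tag{D.6}$$

Combine (D.4)–(D.6) with $\log q_x^{(s)}\le\log(q_x^{(s)}+1/J)$, and take the infimum over $q$. This gives $\Lambda(a_r)\ge F_r(\tau)-\zeta_f+\log2$. The check failed, so $\Lambda(a_r)<L+\log2$. ∎

### D.3 Comparison with the offline allocation

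*Proof of Theorem 4.7(ii).* We argue on a fixed realization. Let $w$ be feasible for $T_R$. Such a vector exists by (D.3).

**Pay for the noise.** Start with $v=Lw$, and let $\sigma=\lfloor\Delta/(8V)\rfloor+1$. For each frame $f$ used by a visit $r\le R$, add $8\zeta_f/\Delta^2$ to $v$ at the first visit of the frame and at every $\sigma$-th visit after it, within the frame and up to $R$. There are at most $2W/\sigma+1\le33/\Delta$ additions per frame.

Each $r\le R$ has an addition from frame $f(r)$ at some $s\le r$ with $(r-s)V\le\Delta/8$. For that $s$, (D.3) gives
$$K_{r,s}(b,z)\ge\tfrac12\big(\Delta-4(r-s)V\big)^2\ge\Delta^2/8 .$$
Therefore
$$F_r(v)\ge L+\zeta_{f(r)}\qquad\text{for all }r\le R.\tag{D.7}$$

**Show that LCC never gets ahead.** We claim that $\sum_{s\le r}\tau_s\le\sum_{s\le r}v_s$ for all $r\le R$. Suppose that $r$ is the first violation. Then
$$\sum_{u=s}^r(\tau_u-v_u)>0\qquad\text{for every }s\le r,$$
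and in particular $\tau_r\ge1$. Fix $(b,z)$ and set $K_{r,0}=0$. Summation by parts and Lemma D.1 give
$$\sum_{s\le r}(\tau_s-v_s)K_{r,s}=\sum_{s\le r}(K_{r,s}-K_{r,s-1})\sum_{u=s}^r(\tau_u-v_u)\ge0 .$$
So $F_r(\tau)\ge F_r(v)$. Together with (D.7), this contradicts Lemma D.2.

**Take expectations.** Taking the infimum over $w$ yields
$$\sum_{r\le R}\tau_r\le LT_R+\frac{264}{\Delta^3}\sum_f\zeta_f ,$$
where the sum has at most $\lceil R/W\rceil$ terms.

By (D.2), every feasible $w$ puts mass at least $1/\log m$ on each of the disjoint ranges $(r-W,r]$ with $r\in\{1,W+1,2W+1,\dots\}$ and $r\le R$. Hence $\lceil R/W\rceil\le T_R\log m$ on every realization. Taking expectations and applying Lemma D.2 proves the upper bound.

The comparison with $\mathrm{OPT}_R$ follows from part (i), since $L_0=L-\log2.4\ge L/3$. ∎

### D.4 Stationary policies

*Proof of Corollary 4.8.* The identity $T_1=1/I$ follows from the definitions. For fixed $(b,z)$, summing the constraints over $r\le R$ gives $R\le(\sum_sw_s)\sum_kK_k(b,z)$. Hence $T_R\ge R/\Gamma$.

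The sequence $K_k(b,z)$ is nonincreasing in $k$ and vanishes for $k\ge W$. Thus
$$\sum_{k\le r-2}K_k+WK_{r-1}\ge\sum_{k\ge0}K_k .$$
So $w_1=W/\Gamma$ and $w_s=1/\Gamma$ for $s\ge2$ is feasible, which gives $T_R\le(R+W)/\Gamma$.

The lower bound on $\Gamma$ follows from $K_0\ge I$ and (D.3). It exceeds $I$ when $V<\Delta/2$. When $V\ge\Delta/2$, take $b$ to be the runner-up and $z=(p_1+p_2)/2$. Averaging the top two probabilities shows $K_0(b,z)\le I$, and $p$ itself is feasible for every $k\ge1$. So $\Gamma=I$.

For $m=2$, the constraints reduce to $q_{a_r}\le z+kV$. They are weakest at $z=1/2$, which gives the stated formula. ∎
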